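\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\trel}{t_{\rm rel}}
\def\diam{\mathop{\rm diam}\nolimits}
\def\capa{\mathop{\rm Cap}\nolimits}
\def\Es{\mathop{\rm Es}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}

\begin{document}

\title{Superquadratic Relaxation of Local Samplers\\
for Planar Outbreaks of Given Size}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bejan, Gibson and Zachary proposed a Markov chain for Bayesian inference
from the size $n$ of a bond percolation cluster. It updates the unobserved
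cluster by moving one randomly chosen site at a time. We prove that on the
square lattice, with a uniform prior, its relaxation time is at least
$n^{2+c}$ for some $c>0$ and all large $n$. Assuming the convergence of
critical interfaces to ${\rm SLE}_6$ and the associated arm exponents, for
which a proof was announced in 2026, we raise the bound to $n^{\gamma-o(1)}$
for typical observed sizes, where
$\gamma=(113+10\sqrt{97})/91=2.324\ldots$. For typical sizes both bounds
apply to every reversible sampler which moves one site at a time and removes
each site with probability $O(1/n)$, however it updates the edges, the
parameter and the root. We also give a sampler, based on invasion
percolation, which returns independent and nearly exact posterior draws. For
typical sizes its expected cost is at most $n^{18/11+\varepsilon}$, or
$n^{132/91+\varepsilon}$ under the same assumption.
\end{abstract}

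\maketitle

\section{Introduction}

When an infection passes between neighbouring plants, and each plant stays
infectious for a fixed time, the sites which are eventually infected form a
bond percolation cluster~\cite{Grassberger,KZ}. An experimenter may have no
map of this cluster and know only the number $n$ of its sites. The likelihood
of the transmission probability $p$ is then a sum over exponentially many
graphs, and one turns to simulation.

Bejan, Gibson and Zachary~\cite{BGZ} treat this problem by Markov chain Monte
Carlo (McMC). Their Algorithm~2 alternates an update of $p$ with an attempt to
move one site of the cluster to its frontier. They also recommend the chain
as a source of large finite clusters, which seldom appear in direct
simulation. The evidence they give for its mixing consists of trace plots of
$p$ with $n\le70$. Site-exchange moves were used earlier, at fixed $p$, by
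Peters \textit{et al.}~\cite{Peters}. We know of no rigorous study of the rate
of convergence of either chain.

The natural benchmark is $n^2$ steps, the time in which the mass of a given
part of the cluster changes appreciably if it performs a random walk. This is
the true order of the relaxation time of Aldous's leaf-moving chain on
cladograms~\cite{Aldous,Schweinsberg}. Lower bounds for chains of this kind are
usually obtained from a slowly varying statistic, such as a mass or a radius.
See \cite{CaraccioloSokal} for self-avoiding walks and
\cite{CaraceniStauffer} for planar maps.

Our purpose is to show that in the plane the benchmark cannot be reached. The
extent of the cluster already gives an exponent greater than two. A slower
statistic is its electrostatic \emph{capacity}, which hardly changes when a
site is moved, because almost all sites are screened by the rest of the
cluster. The relaxation time is thereby bounded in terms of the fourth moment
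of harmonic measure. Duplantier~\cite{Duplantier} predicted that such moments
are governed by Brownian intersection exponents, whose values were
established by Lawler, Schramm and Werner~\cite{LSW2}. We prove the one
inequality of this kind that we need, on the lattice and uniformly over the
critical window, assuming conformal invariance. For typical data this leads to
the exponent $2.324\ldots$.

Section~\ref{sec:model} defines the model, the class of samplers and the
meaning of `typical'. Section~\ref{sec:lower} states the lower bounds and the
two lemmas behind the stronger one. Section~\ref{sec:practical} shows that a
method outside this class has subquadratic cost for typical data. All proofs
are in the Appendix.

\section{Percolation model and local samplers}
\label{sec:model}

\subsection{Model description}

Under $\PP_p$ the edges of the square lattice $\mathbb{L}^2$ are open
independently with probability $p$. Let $\cC$ be the open cluster of the
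origin, regarded as a graph, and $|\cC|$ its number of vertices. Put
$\Lambda_r=[-r,r]^2\cap\mathbb{Z}^2$. Lattice distances are measured in the
supremum norm. The \emph{width} $W$ and \emph{height} $H$ of a finite set are
the side lengths of the smallest axis-parallel rectangle containing it, so that
its diameter is $\max(W,H)$.

At the critical point $p=1/2$, let $\pi_1(r)$ be the probability that the
origin is joined to distance $r$. Let $\pi_4(r)$ be the probability that four
paths, alternately open and dual, join a given edge to distance $r$. We write
\[
s(r)=r^2\pi_1(r),\qquad R_n=\min\{r:\,s(r)\ge n\}.
\]
Thus $R_n$ is the usual length scale of a critical cluster with $n$ sites.
Since $\pi_1$ decays at least as a power, there is $c_0>0$ such that
$R_n^2\ge n^{1+c_0}$ for large $n$.

Some of our statements use the following hypothesis of conformal invariance.

\begin{quote}
\textbf{(CI)} At $p=1/2$, in every Jordan domain bounded by a lattice polygon,
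with one boundary arc wired and the other free, the interface converges in law
to chordal ${\rm SLE}_6$ as the mesh is refined, in the uniform metric on curves
modulo parametrisation. Moreover $\pi_1(r)=r^{-5/48+o(1)}$ and
$\pi_4(r)=r^{-5/4+o(1)}$.
\end{quote}

The analogue for site percolation on the triangular lattice is
classical~\cite{Smirnov,SW}. For $\mathbb{L}^2$, (CI) is contained in the main
theorem of the preprint~\cite{OpenAI} and its corollary on bond exponents. We
have not verified that preprint, and we therefore name (CI) wherever it is
used.

\subsection{Incomplete observations}

As in scenario $\mathcal{S}2$ of \cite{BGZ}, the prior for $p$ is uniform on
$(0,1)$ and only $|\cC|$ is observed. Let $\PP$ be the joint law of $p$ and the
configuration, and put
\[
q_n=\PP(|\cC|=n),\qquad Q_N=\PP(N\le|\cC|<\infty),\qquad
\PP^N=\PP(\,\cdot\mid N\le|\cC|<\infty).
\]
Let $\mathcal{G}_n$ be the set of connected subgraphs of $\mathbb{L}^2$ with
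$n$ vertices, one of which is the origin. The posterior law of the cluster is
$\mu_n(G)=\PP(\cC=G)/q_n$, $G\in\mathcal{G}_n$. By translation invariance, the
origin is a uniformly distributed vertex under $\mu_n$, given the cluster up to
translation.

We say that a statement holds \emph{for typical $n$} if the
$\PP^N$-probability that it holds for $n=|\cC|$ tends to one as $N\to\infty$.
In other words, an experimenter who observes a large finite outbreak is
unlikely to meet an exception.

\subsection{Local samplers}

A \emph{local sampler} is a sequence of Markov chains, the $n$th being
reversible with respect to $\mu_n$, for which the vertex sets $V,V'$ of
successive states satisfy the following conditions.
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{enumerate}
\item Either $V'$ is a translate of $V$ (possibly $V$ itself), or
$V'=(V\setminus\{u\})\cup\{v\}$ with $u\in V$, $v\notin V$. We call a step of
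the latter form an \emph{exchange}.
\item From any state, and for any $u\in V$, the probability that
$V\setminus V'=\{u\}$ is at most $A/n$, where $A$ is a constant.
\end{enumerate}
The edges may be updated arbitrarily, and $v$ may be chosen by any rule.
Translations allow the chain to move the root. We call the sampler
\emph{anchored} if always $|V\setminus V'|\le1$.

One iteration of Algorithm~2 of \cite{BGZ} draws $p$ from its conditional law
given the current graph. It then makes a Metropolis--Hastings step on
$\mathcal{G}_n$, with kernel $P_p$ say, in which the site to be removed is
proposed uniformly. In equilibrium two successive graphs are $G,G'$ with
probability $q_n^{-1}\int_0^1\PP_p(\cC=G)P_p(G,G')\,{\rm d}p$, and this is
symmetric in $G,G'$. The graphs visited by that algorithm therefore form an
anchored local sampler with $A=1$.

The \emph{relaxation time} is $\trel(n)=1/(1-\lambda_2)$, where $\lambda_2$ is
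the second largest eigenvalue of the $n$th chain. The mixing time is at least
$(\trel(n)-1)\log2$~\cite{LP}.

\section{Lower bounds on the relaxation time}
\label{sec:lower}

\subsection{The extent of the cluster}

The rightmost point of a cluster retreats only when one particular site is
removed, and then only by one lattice spacing. It should thus need $nR_n^2$
steps to diffuse a distance $R_n$. The first theorem makes this precise, and does
not use (CI).

\begin{theorem}
\label{thm:extent}
Let $\varepsilon>0$. The bound $\trel(n)\ge nR_n^{2-\varepsilon}$ holds
\begin{enumerate}
\item for all large $n$, for every anchored local sampler;
\item for typical $n$, for every local sampler.
\end{enumerate}
In particular, in both cases $\trel(n)\ge n^{2+c}$ for an absolute constant
$c>0$.
\end{theorem}

Under (CI) we have $R_n=n^{48/91+o(1)}$, and the exponent of $n$ given by
Theorem~\ref{thm:extent} is $187/91=2.054\ldots$.

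\subsection{The capacity of the cluster}

Put
\[
\xi=\frac{(5+\sqrt{97})^2-4}{48}=4.510\ldots,\qquad
\gamma=1+\frac{48}{91}(\xi-2)=\frac{113+10\sqrt{97}}{91}=2.324\ldots.
\]
Our main result is that, for about $n^\gamma$ steps, a local sampler does not
even forget whether the cluster is wider than it is tall.

\begin{theorem}
\label{thm:main}
Assume {\rm(CI)}. Fix a local sampler and $\varepsilon>0$. For typical $n$,
\[
\trel(n)\ge n^{\gamma-\varepsilon}.
\]
Moreover, for typical $n$ and every $t\le n^{\gamma-\varepsilon}$, in the
stationary chain $W-H$ has the same non-zero sign at times $0$ and $t$ with
probability at least $1-\varepsilon$.
\end{theorem}

The proof rests on two lemmas. For $0\in V\subset\mathbb{Z}^2$, let $\Es_r(V)$
be the probability that simple random walk from $0$ leaves $\Lambda_r$ without
returning to $V$. Fix an integer $M\ge2$. For $U\subset\Lambda_{4M}$, let
$\capa(U)$ be the least value of
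\[
\mathcal{E}(\psi)=\frac14\sum_{\text{edges }xy}(\psi(x)-\psi(y))^2
\]
among functions equal to $1$ on $U$ and to $0$ outside $\Lambda_{5M}$. For a
lattice rectangle $B\subset\Lambda_{3M}$ put
\[
F_B(U)=\capa(U\cup B)-\capa(B).
\]
This is increasing in $U$ and vanishes when $U\subset B$. The first lemma says
that $F_B$ is insensitive to a screened site, but detects any sizeable
protrusion from $B$.

\begin{lemma}
\label{lem:cap}
There are absolute constants $C_1$ and $c_1\in(0,1)$ with the following
properties. Let $U\subset\Lambda_{4M}$, and let $a,\rho\le M$ be positive
integers, with $a$ even.
\begin{enumerate}
\item For $x\in U$,
$F_B(U)-F_B(U\setminus\{x\})\le C_1(\log M)\Es_\rho(U-x)^2$.
\item If $U$ is connected, has diameter at least $a$, and has a point at
distance at least $a$ from $B$, then $F_B(U)\ge c_1(a/M)^3$.
\end{enumerate}
\end{lemma}

The mean square change of $F_B$ in one step thus involves the fourth power of an
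escape probability. Let $L(p)$ be the correlation length, recalled in
Appendix~\ref{app:facts}.

\begin{lemma}
\label{lem:escape}
Assume {\rm(CI)}. For every $\varepsilon>0$ there is $C_\varepsilon$ such that,
for all $p\in(0,1)$ and $1\le r\le L(p)$,
\[
\EE_p\big[\Es_r(\cC)^4;\ \cC\not\subset\Lambda_r\big]
\le C_\varepsilon r^{-\xi+\varepsilon}.
\]
\end{lemma}

The exponent here is the one predicted in \cite{Duplantier}. To obtain it we
condition on four random walks and ask for a cluster which avoids them. Such a
cluster is about as unlikely as a pair of Brownian motions avoiding the same
walks. This exchange of roles is taken from the universality argument of Lawler
and Werner~\cite{LW}.

\section{Practical implementation}
\label{sec:practical}

The posterior itself is cheaper to sample than these bounds might suggest. Give
the edges independent uniform labels, and let $\cC_p$ be the cluster of the
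origin formed by the edges with labels at most $p$. Invasion
percolation~\cite{WW}, stopped at $n$ sites, finds the whole interval of values
of $p$ for which $|\cC_p|=n$. Treating all values of $p$ in one run is the idea
of the Newman--Ziff algorithm~\cite{NZ}. We turn it into a rejection sampler
by proposing $p$ just above the largest invaded label. The details are in
Algorithm~\ref{alg:invasion} (Appendix~\ref{app:invasion}). Drawing a uniform
variable, and arithmetic on real numbers, count as single operations.

\begin{theorem}
\label{thm:invasion}
Fix $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $n$, the
output of Algorithm~\ref{alg:invasion} is within total variation distance
$\exp(-n^c)$ of the posterior law of $(p,\cC)$ given $|\cC|=n$. For typical $n$
the expected number of operations is at most $n^{18/11+2\varepsilon}$, and under
{\rm(CI)} it is at most $n^{132/91+2\varepsilon}$.
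\end{theorem}

Here $18/11=1.636\ldots$ and $132/91=1.450\ldots$. Under (CI) and for typical
$n$, one relaxation time of a local sampler thus costs more than
$n^{0.87}$ independent draws, if $\varepsilon$ is small.

\section{Concluding comments}

Better proposals for the new site, exact resampling of the edges and of $p$, and
relocation of the root all leave a sampler local. None of them can bring the
chain of \cite{BGZ} down to quadratic relaxation time. To escape the bounds one
must give up reversibility, move many sites at once, or favour some sites for
removal by an unbounded factor.

We have proved no upper bound on the relaxation time, and we do not claim that
$\gamma$ is optimal. Theorem~\ref{thm:main} also leaves open an exceptional set
of sizes. Finally, the slow statistics found here describe the geometry of the
cluster. They bear directly on the use of the chain to generate clusters, but we
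have not bounded the autocorrelation time of $p$ alone.

\appendix
\section{Algorithm and proofs}

\subsection{Known estimates}
\label{app:facts}

The letters $c,C$ denote positive constants, independent of $p$, which may change
from line to line. The correlation length $L(p)$ is the least $r\ge1$ for which
the probability of crossing $\Lambda_r$ is within a fixed small constant of $0$ or
$1$, and $L(1/2)=\infty$. Put $w(r)=1/(r^2\pi_4(r))$. We use the following
standard facts, in which $1\le r\le r'$.

\begin{description}
\item[(F1)] $c(r/r')^{1/2}\le\pi_1(r')/\pi_1(r)\le C(r/r')^c$ and
$c(r/r')^{2-c}\le\pi_4(r')/\pi_4(r)\le1$.

\item[(F2)] For $r'\le L(p)$ the Russo--Seymour--Welsh (RSW) estimates hold under
$\PP_p$ at scale $r'$, and the one- and four-arm probabilities to distance $r'$ are
comparable to $\pi_1(r')$ and $\pi_4(r')$. An axis-parallel half-annulus with radii
$r,r'$ has three crossings of alternating types with probability at most
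$C(r/r')^2$.

\item[(F3)] For $p\ne1/2$ we have $cw(L(p))\le|p-1/2|\le Cw(L(p))$ and
$\PP_p(\cC\not\subset\Lambda_r,\,|\cC|<\infty)\le Ce^{-cr/L(p)}$.

\item[(F4)] Let $r\le L(p)$. Then
$\PP_p(|\cC|\ge cs(r),\,\cC\subset\Lambda_r)\ge c\pi_1(r)$. The number $S_r$ of
sites of $\Lambda_r$ which are joined to distance $r$ from themselves satisfies
$\EE_pS_r^2\le Cs(r)^2$. The probability that some cluster has at least $ys(r)$
sites in $\Lambda_r$ is at most $Ce^{-cy}$.
\end{description}

For (F1)--(F3) see \cite{Kesten87,Nolin}. For (F4) see
\cite{Kesten86,Kesten87,BCKS}. Its last assertion also follows from the bound
$\sum_{x,x'\in\Lambda_r}\PP_p(x\leftrightarrow x')\le Cs(r)^2$ and the universal
tightness theorem of \cite{Hutchcroft}. By (F1) and (F3),
\begin{equation}
\label{eq:regular}
c(r'/r)^{3/2}\le s(r')/s(r)\le(r'/r)^2,\qquad
(r/r')^2\le w(r')/w(r)\le C(r/r')^c,
\end{equation}
and the interval $J_r=\{p:L(p)\ge r\}$ has length comparable to $w(r)$.

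\subsection{Large finite clusters}

Throughout, $\eta>0$ is small and fixed, $N$ is large, and
\[
R=R_N,\qquad \rho=\lfloor R^{1-\eta}\rfloor,\qquad
M=\lfloor R^{1+\eta}\rfloor,\qquad a=2\lfloor R^{1-\sqrt\eta}\rfloor.
\]
Note that $N\le s(R)\le4N$ and $N^{1/2}\le R\le CN^{2/3}$. The constants implied
by $O(\eta)$ are absolute. A quantity is \emph{negligible} if, for large $N$, it is
at most $\exp(-N^c)$ with some $c>0$. We call a cluster \emph{regular} if
$10\rho<\max(W,H)\le2M$ and $|W-H|>3a$.

\begin{lemma}
\label{lem:typical}
For all sufficiently small $\eta$ the following hold as $N\to\infty$.
\begin{enumerate}
\item $\PP_p(N\le|\cC|<\infty)$ is negligible uniformly in $p\notin J_\rho$, and
$\PP_p(|\cC\cap\Lambda_{10\rho}|\ge N/2)$ is negligible uniformly in $p\in J_\rho$.
\item $Q_N=R^{o(1)}w(R)\pi_1(R)$.
\item With $\PP^N$-probability tending to one, $|\cC|\le N^{1+\eta}$ and $\cC$ is
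regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (\ref{eq:regular}), $N/s(r)\ge cR^{3\eta/2}$ for all $r\le\rho$. Suppose
$L(p)<\rho$. By (F3), outside an event of negligible probability a finite $\cC$
lies within distance $L(p)R^{\eta/2}$ of the origin. Cover this region by
$CR^\eta$ translates of $\Lambda_{L(p)}$. If $|\cC|\ge N$, one of them contains
$cR^{\eta/2}s(L(p))$ sites of $\cC$, which has negligible probability by (F4). For
$p\in J_\rho$, cover $\Lambda_{10\rho}$ by boundedly many translates of
$\Lambda_\rho$ and use (F4) again.

(ii) By (i) and (F2), $Q_N\le Cw(\rho)\pi_1(\rho)=R^{O(\eta)}w(R)\pi_1(R)$, and
$\eta$ is arbitrary. For the lower bound, integrate the first assertion of (F4)
over $J_r$, with $r$ a large constant multiple of $R$.

(iii) The function $w\pi_1$ decays at least as a power between any two scales, and
$R_{N'}\ge cR(N'/N)^{1/2}$ for $N'\ge N$. Hence (ii) gives
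$\PP^N(|\cC|>N^{1+\eta})\to0$. With $r=\lfloor R^{1+\eta/2}\rfloor$, (F2) and
(F3) give
\[
\PP(\cC\not\subset\Lambda_M,\,|\cC|<\infty)
\le Cw(r)\pi_1(r)+Ce^{-cM/r}=o(Q_N).
\]
By (i) we may also assume that $p\in J_\rho$ and $\max(W,H)>10\rho$. Since
$a=o(\rho)$, it remains to bound the probability of
\[
E_0=\{\cC\subset\Lambda_M,\ \min(W,H)\ge9\rho,\ |W-H|\le3a\}.
\]
Let $E_1$ be the event that some cluster contained in $\Lambda_{2M}$ has
$\min(W,H)\ge9\rho$ and $|W-H|\le3a$. Averaging over the position of the root in
$\Lambda_\rho$, and using the Cauchy--Schwarz inequality and (F4), we get
\begin{equation}
\label{eq:root}
\PP_p(E_0)\le|\Lambda_\rho|^{-1}\EE_p[S_\rho;E_1]
\le C\pi_1(\rho)\PP_p(E_1)^{1/2}.
\end{equation}

Given a cluster as in $E_1$, take the smallest rectangle with corners in
$a\mathbb{Z}^2$ which contains it in its interior. This rectangle is square up to an
error $O(a)$, so there are at most $C(M/a)^3$ possibilities. On each side mark a point of
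$a\mathbb{Z}^2$ within distance $a$ of the cluster. Consider an inward half-annulus
centred at a mark, with radii in $[2a,\rho]$. The cluster crosses it without
touching its straight boundary, so it has an open crossing between two dual ones.

Marks on opposite sides are at least $9\rho$ apart, so each mark is within $4\rho$
of at most one other. The marks thus split into singletons and pairs, and the
half-annuli of different groups are disjoint. We sum the bound in (F2) over the
positions of each group. A singleton contributes at most
$C(M/a)(a/\rho)^2=CaM/\rho^2$.

For a pair, let $d\in\{a,2a,4a,\ldots\}$ be least such that the two marks are less
than $2d$ apart. Both lie within $2d$ of a corner, which leaves $C(d/a)^2$
positions. Use radii $2a,d/3$ around each mark, and radii $4d,\rho$ around one of
them. These half-annuli are disjoint, and any degenerate one can be omitted at the
cost of a constant. The contribution is at most
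\[
C\sum_d(d/a)^2(a/d)^4(d/\rho)^2\le C(a/\rho)^2\log\rho
\le C(aM/\rho^2)^2\log\rho.
\]
Altogether,
\[
\PP_p(E_1)\le C(M/a)^3(aM/\rho^2)^4\log^2\rho=R^{-\sqrt\eta+O(\eta)}.
\]
Integrating (\ref{eq:root}) over $J_\rho$ and dividing by $Q_N$ gives at most
$R^{-\sqrt\eta/2+O(\eta)}$, which tends to zero.
\end{proof}

\begin{lemma}
\label{lem:qn}
For every $\delta>0$ and all large $n$, $q_n\ge\exp(-n^\delta)$.
\end{lemma}

\begin{proof}
We may take $\delta<1$. The numbers $b_m=\PP_{1/2}(|\cC|=m)/m$ satisfy
$b_{m+m'}\ge b_mb_{m'}$ \cite[Lemma~6.102]{Grimmett}; put $b_0=1$. For large $k$,
apply (F4) with $s(r)$ of order $k^{1-\delta/4}$. This gives
$\PP_{1/2}(k^{1-\delta/2}\le|\cC|\le k)\ge1/k$, so that $b_m\ge k^{-3}$ for some $m$
in this range. Dividing $k$ by $m$ leaves a remainder $k'<k/2$, and
$b_k\ge\exp(-3k^{\delta/2}\log k)\,b_{k'}$. By iteration,
$b_n\ge\exp(-Cn^{\delta/2}\log^2n)$. Finally, for $G\in\mathcal{G}_n$ the event
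$\{\cC=G\}$ prescribes at most $4n$ edges. Hence
$\PP_p(\cC=G)\ge c\,\PP_{1/2}(\cC=G)$ for $|p-1/2|\le1/n$, and $q_n\ge cb_n$.
\end{proof}

\subsection{Proofs of the lower bounds}

Let $V_0,V_1,\ldots$ be the vertex sets in the $n$th chain of a local sampler
started from $\mu_n$. Write $\mathbf{P}_n$ and $\mathbf{E}_n$ for its law and
expectation, and put $\mathcal{D}_n(f)=\mathbf{E}_n(f(V_1)-f(V_0))^2$. The spectral
decomposition gives
\begin{equation}
\label{eq:spectral}
\trel(n)\ge\frac{2\Var_{\mu_n}f}{\mathcal{D}_n(f)},\qquad
\mathbf{E}_n(f(V_t)-f(V_0))^2\le t\,\mathcal{D}_n(f).
\end{equation}
The second inequality (see \cite{Ball}) holds because
$1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$.

Suppose that $f$ is translation invariant, or that the sampler is anchored. Suppose
also that every exchange $V'=(V\setminus\{u\})\cup\{v\}$ of connected sets satisfies
\begin{equation}
\label{eq:phi}
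|f(V')-f(V)|\le\phi(V,u)+\phi(V',v).
\end{equation}
By reversibility the two terms on the right contribute the same mean square. The
bound $A/n$ on removal probabilities therefore gives
\begin{equation}
\label{eq:dirichlet}
\mathcal{D}_n(f)\le\frac{4A}{n}\,\mathbf{E}_n\sum_{u\in V_0}\phi(V_0,u)^2.
\end{equation}

\medskip
\begin{proof} (Theorem~\ref{thm:extent})
In both parts we use $\phi(V,u)=|f(V)-f(V\setminus\{u\})|$, which satisfies
(\ref{eq:phi}).

(i) Let $f_i(V)=\max_{x\in V}x_i$, $i=1,2$. For connected $V$ the function $\phi$ is
at most $1$, and vanishes for all but at most one $u$. Hence
$\mathcal{D}_n(f_i)\le4A/n$. Condition on the cluster up to translation. Since the
origin is then a uniform vertex,
\[
\Var_{\mu_n}f_1+\Var_{\mu_n}f_2
\ge\frac1{2n}\mathbf{E}_n\sum_{x\in V_0}(x_1^2+x_2^2)
\ge25\rho^2\,\mathbf{P}_n\big(|V_0\cap\Lambda_{10\rho}|<n/2\big).
\]
Take $N=n$. By Lemma~\ref{lem:typical}(i), the complementary event has probability at
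most $\exp(-n^c)/q_n$, and this tends to zero by Lemma~\ref{lem:qn}. Thus
$\trel(n)\ge cn\rho^2/A$, and it suffices to take $\eta<\varepsilon/2$.

(ii) Let $f=W-H$. Now $\phi\le2$, and $\phi$ vanishes for all but at most four $u$, so
$\mathcal{D}_n(f)\le64A/n$. By reflection in the diagonal, $f$ has mean zero under every
$\mu_n$. By Lemma~\ref{lem:typical}(iii) and Markov's inequality, with
$\PP^N$-probability tending to one the size $n$ satisfies $n\le N^{1+\eta}$ and
$\mu_n(\text{regular})\ge1/2$. For such $n$ we have $\trel(n)\ge cna^2/A$ and
$R_n\le R^{1+O(\eta)}$. Take $\eta$ small.
\end{proof}

\medskip
\begin{proof} (Lemma~\ref{lem:cap})
For $S\subset\Lambda_{4M}$, let $h_S(x)$ be the probability that a walk from $x$
leaves $\Lambda_{5M}$ before hitting $S$. The minimiser for $\capa(S)$ is $1-h_S$. If
$S\subset S'$, then $h_S-h_{S'}$ vanishes on $S$ and outside $\Lambda_{5M}$, while $h_S$
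is harmonic elsewhere. The two functions are therefore orthogonal for $\mathcal{E}$, and
\begin{equation}
\label{eq:orth}
\capa(S')-\capa(S)=\mathcal{E}(h_S-h_{S'}).
\end{equation}

(i) We may assume $x\notin B$. Take $S'=U\cup B$ and $S=S'\setminus\{x\}$, and let $g$ be
the Green function of the walk killed on $S$ and outside $\Lambda_{5M}$. Then
$h_S-h_{S'}=h_S(x)g(\cdot,x)/g(x,x)$, whose energy is $h_S(x)^2/g(x,x)$. Decomposing at the
last visit to $x$ gives $h_S(x)\le g(x,x)\Es_\rho(U-x)$. Finally $g(x,x)\le C\log M$.

(ii) Let $x\in U$ lie at least $a$ beyond the line containing some side of $B$. The set $U$
contains a path $\Gamma$ in $x+\Lambda_{a/2}$ from $x$ to the boundary of that box. By the
gambler's ruin estimate for the coordinate perpendicular to the line, $h_B\ge a/(12M)$ on
$\Gamma$. Thus $h_B-h_{U\cup B}$ is at least $a/(12M)$ on $\Gamma$, and it vanishes outside
$\Lambda_{5M}$. By the Cauchy--Schwarz inequality, every row or column which meets $\Gamma$
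carries energy at least $c(a/M)^2/M$. Since $\Gamma$ meets at least $a/2$ rows or at least
$a/2$ columns, (\ref{eq:orth}) gives the result.
\end{proof}

\medskip
\begin{proof} (Theorem~\ref{thm:main})
We use Lemma~\ref{lem:escape}, which is proved in Appendix~\ref{app:escape}. Put
$\theta=c_1(a/M)^3$. Let $\mathcal{B}$ be the family of lattice rectangles
$[0,k]\times[0,l]$ in which $k,l\le3M$ are multiples of $a$. For $B\in\mathcal{B}$ define the
translation-invariant statistic
\[
f_B(V)=\min\big(\{\theta\}\cup\{F_B(V+y):\,y\in\mathbb{Z}^2,\ V+y\subset\Lambda_{4M}\}\big).
\]

\emph{One step.} Let $\phi(V,u)=1$ if $\diam V\le2\rho$, and
$\phi(V,u)=C_1(\log M)\Es_\rho(V-u)^2$ otherwise. We claim that every exchange satisfies
\[
f_B(V')\le f_B(V)+\phi(V',v).
\]
This is clear if $f_B(V)=\theta$ or $\diam V'\le2\rho$. Otherwise choose $y$ with
$F_B(V+y)=f_B(V)<\theta$. Since $v$ has a neighbour in $V$, we have $\diam V\ge2\rho\ge a$. By
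Lemma~\ref{lem:cap}(ii), every point of $V+y$ is at distance less than $a$ from $B$.
Consequently $V'+y\subset\Lambda_{4M}$. As $V'\setminus\{v\}\subset V$, the claim follows from
Lemma~\ref{lem:cap}(i) and the monotonicity of $F_B$.

Interchanging $V$ and $V'$ gives (\ref{eq:phi}). Since the origin is a uniform vertex,
(\ref{eq:dirichlet}) becomes
\[
\mathcal{D}_n(f_B)\le4Ad_n,\qquad d_n:=\mathbf{E}_n\phi(V_0,0)^2.
\]
A cluster of diameter greater than $2\rho$ is not contained in $\Lambda_\rho$. We average over
$n$, using Lemma~\ref{lem:escape} for $p\in J_\rho$. The other values of $p$, and the clusters
of diameter at most $2\rho$, make negligible contributions by Lemma~\ref{lem:typical}(i).
With Lemma~\ref{lem:typical}(ii) this gives
\begin{equation}
\label{eq:average}
\sum_{n\ge N}\frac{q_n}{Q_N}\,d_n
\le\frac{C_\eta(\log M)^2\,w(\rho)\rho^{-\xi+\eta}}{Q_N}
\le\frac{R^{-\xi+O(\eta)}}{\pi_1(R)}
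\le\frac{R^{2-\xi+O(\eta)}}{N}.
\end{equation}

\emph{Many steps.} Suppose that $V_0$ and $V_t$ are regular and that $W-H$ has opposite signs
on them. Then $W-H$ has changed by more than $6a$, so one of $W,H$ has changed by more than
$3a$. Say that $W(V_0)>W(V_t)+3a$; the other cases are the same. Let $B$ be the smallest member
of $\mathcal{B}$ containing a translate of $V_t$. Then $f_B(V_t)=0$. The width of $V_0$ exceeds
that of $B$ by more than $2a$, so $f_B(V_0)=\theta$ by Lemma~\ref{lem:cap}(ii).

Put $T=NR^{\xi-2-9\sqrt\eta}$. There are at most $C(M/a)^2$ rectangles. By
(\ref{eq:spectral}) and Chebyshev's inequality, for every $t\le T$ the probability that $W-H$
fails to have the same non-zero sign at times $0$ and $t$ is at most
\[
\delta_n:=2\mu_n(\text{not regular})+CA(M/a)^8\,Td_n.
\]
By Lemma~\ref{lem:typical}(iii) and (\ref{eq:average}), the mean of $\delta_{|\cC|}$ under
$\PP^N$ is at most $o(1)+R^{-\sqrt\eta+O(\eta)}$, which tends to zero. Under (CI),
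$R=N^{48/91+o(1)}$, so $T=N^{\gamma-O(\sqrt\eta)}$. If $\eta$ is small enough, then with
$\PP^N$-probability tending to one the size $n$ satisfies
\[
\delta_n\le\min(\varepsilon,1/4),\qquad n^{\gamma-\varepsilon}\le T-2.
\]
This proves the second assertion.

For such $n$, let $t$ be an odd integer in $[T-2,T]$ and let $\sigma$ be the sign of $W-H$. It
has mean zero and variance at most one. Therefore
\[
\tfrac12\le\mathbf{E}_n[\sigma(V_0)\sigma(V_t)]\le\max(\lambda_2,0)^t.
\]
It follows that $1-\lambda_2\le(\log2)/t$, and so $\trel(n)\ge t\ge n^{\gamma-\varepsilon}$.
\end{proof}

\subsection{The escape estimate}
\label{app:escape}

We assume (CI) in this subsection and use two published results.

\begin{description}
\item[(S)] In the half-annulus $\{1<|z|<e^\ell,\ {\rm Im}\,z>0\}$, the probability that
${\rm SLE}_6$ from $1$ to $-e^\ell$ makes three crossings between the semicircles before
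hitting $[-e^\ell,-1]$ is at most $C_0e^{-2\ell}$. See \cite[Eq.~(6)]{SW}, which rests on
\cite{LSW1}. By the locality of ${\rm SLE}_6$, the target may equally be $-1$.

\item[(B)] Let $\nu$ be the law of Brownian motion started uniformly on $|z|=6$ and stopped on
$|z|=K$. Among six independent such paths, the first four are disjoint from the last two with
probability $K^{-\xi+o(1)}$ as $K\to\infty$ \cite[Theorem~1.2 and Section~5.1]{LSW2}.
\end{description}

By a \emph{quad} we mean a Jordan domain $\Omega$ bounded by a polygon in some grid
$2^{-j}\mathbb{L}^2$, whose boundary is divided by four grid points into closed arcs. Two
opposite arcs $I,I'$ are its \emph{ends} and the other two are its \emph{sides}. Define
$\ell(\Omega)$ by requiring that $\Omega$ be conformally equivalent to
$(0,\ell(\Omega))\times(0,\pi)$, with the ends going to the vertical edges. Let $T_r(\Omega)$ be
the event that some cluster of the configuration restricted to $r\overline\Omega$ meets both ends
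and neither side. Below, $r$ is a power of two, and $\limsup$ is taken as $r\to\infty$ with
$r/L(p)\to0$.

\begin{lemma}
\label{lem:quad}
Under {\rm(CI)}, every quad satisfies
$\limsup\PP_p(T_r(\Omega))\le C_0e^{-2\ell(\Omega)}$.
\end{lemma}

\begin{proof}
First let $p=1/2$. On $T_r(\Omega)$ the ends are joined by an open path with a dual path on
either side of it. Leave $I$ free and wire the rest of the boundary. The interface runs between
the endpoints of $I$ and must pass round the tips of these three paths in turn. After rescaling,
it thus comes within $O(1/r)$ of $I'$, $I$ and $I'$, in this order. Any uniform limit of such
curves visits $I'$, $I$, $I'$ in this order. For ${\rm SLE}_6$ these visits must precede its first
visit to the far side, after which $I'$ is cut off from the target. The bound follows from (CI),
conformal invariance and (S).

For general $p$ we follow Kesten's method~\cite{Kesten87} and count pivotal edges. Constants
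may now depend on $\Omega$. Let $e$ be pivotal for $T_r(\Omega)$. When $e$ is closed, its
endpoints lie in distinct clusters $\cK_1,\cK_2$ of $r\overline\Omega$. Up to relabelling, one of
the following holds.
\begin{enumerate}
\item $\cK_1$ meets both ends and no side, and $\cK_2$ meets a side.
\item $\cK_1$ meets only the arc $I$, and $\cK_2$ meets only the arc $I'$.
\end{enumerate}
Let $d-1$ be the distance from $e$ to the boundary, and $d'-1$ its distance to the set of corners
and marked points. Both clusters reach the boundary, so there are four alternating arms from $e$ to
distance of order $d$.

If $d'/d$ is large, the boundary within distance $cd'$ of $e$ is a segment of a single arc.
Consider the half-annulus on this segment with radii $3d$ and $cd'$. If the arc is a side, or if
(ii) holds, then one of the two clusters crosses the half-annulus without touching the segment. This
gives crossings of types dual, open, dual. If the arc is an end and (i) holds, both clusters cross
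it, which gives crossings of types open, dual, open. By (F2), $e$ is pivotal with probability at most
$C\pi_4(d)(d/d')^2$, at every parameter between $1/2$ and $p$.

At most $Cdd'$ edges have given dyadic orders of $d$ and $d'$. By (F1), the expected number of
pivotal edges is at most
\[
C\sum_{d\le d'\le Cr}d^2\pi_4(d)\,\frac d{d'}\le Cr^2\pi_4(r)=\frac C{w(r)},
\]
where the sum is over powers of two. Russo's formula, (F3) and (\ref{eq:regular}) now give
\[
|\PP_p(T_r(\Omega))-\PP_{1/2}(T_r(\Omega))|\le\frac{Cw(L(p))}{w(r)}\le C(r/L(p))^c,
\]
which tends to zero.
\end{proof}

\medskip
Let $K\ge16$ be a power of two, and let $\cA=\{z\in\mathbb{R}^2:2\le\|z\|_\infty\le K\}$. A
\emph{crossing cluster} of $r\cA$ is a cluster of the configuration restricted to $r\cA$ which meets
both boundary components. Run four independent simple random walks from $0$ until they leave
$\Lambda_{2Kr}$. Let $\Theta_p(r,K)$ be the probability that some crossing cluster is disjoint from
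all four.

\begin{lemma}
\label{lem:annulus}
Under {\rm(CI)}, $\limsup\Theta_p(r,K)\le K^{-\xi+o(1)}$ as $K\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: keeping the walks away from the cluster.} Fix a small $\delta=2^{-j}$. By the RSW
estimates and the BK inequality, the expected number of crossing clusters is bounded. Suppose that a
walk comes within $10\delta r$ of a given crossing cluster. By the discrete Beurling
estimate~\cite{LL}, it travels a further distance $r$ without hitting that cluster with probability at
most $C\delta^{1/2}$. At a cost of $C\delta^{1/2}$ we may therefore require the cluster to be at distance
more than $10\delta r$ from the four walks.

Let $\beta_1,\ldots,\beta_4$ be independent Brownian motions from $0$, stopped on the outer boundary of
$\cA$ and independent of the percolation. By the invariance principle we can couple them to the walks so
that, with probability tending to one, each $\beta_i$ lies within $\delta$ of the $i$th rescaled walk.
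Let $\omega_i$ be the part of $\beta_i$ after its last visit to the inner boundary. Let $\Gamma$ be the
union of the closed squares of the grid $\delta\mathbb{L}^2$ which lie in $\cA$ and meet some $\omega_i$.
Apart from the errors just described, the rescaled cluster is disjoint from $\Gamma$.

\emph{Step 2: reduction to quads.} Consider a component of $\cA\setminus\Gamma$ which meets both
boundaries of $\cA$, and let $\Omega$ be its interior. The squares of $\Gamma$, together with those not in
$\cA$, are connected through shared edges. Hence $\Omega$ has no holes and no pinch points, and is a Jordan
domain.

The set $\partial\Omega\setminus\Gamma$ meets the inner boundary in a single arc. Indeed, a crosscut of
$\Omega$ between two such points separates a part of $\cA$ from the outer boundary. That part contains no
point of $\Gamma$, since every component of $\Gamma$ reaches both boundaries. The same argument applies to
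the outer boundary. Thus $\Omega$ is a quad whose ends lie on $\partial\cA$ and whose sides lie in $\Gamma$.

A crossing cluster which avoids $r\Gamma$ realises $T_r(\Omega)$ for one of these quads. There are finitely
many possibilities for $\Gamma$, so Lemma~\ref{lem:quad} gives
\begin{equation}
\label{eq:sectors}
\limsup\Theta_p(r,K)\le C\delta^{1/2}+C_0\,\EE\Big(\sum_\Omega e^{-\ell(\Omega)}\Big)^2.
\end{equation}

\emph{Step 3: from moduli to a Brownian probability.} Let $Y$ be the $\nu$-probability of avoiding
$\omega_1\cup\dots\cup\omega_4$. Let $h_\Omega(z)$ be the probability that Brownian motion from $z$ leaves
$\Omega$ through its outer end. The flux of $h_\Omega$ across the inner end is conformally invariant.
Separating variables in the rectangle, we find that it equals
\[
\sum_{k\ {\rm odd}}\frac8{\pi k\sinh(k\ell(\Omega))}\ge e^{-\ell(\Omega)}.
\]
Let $h(z)$ be the probability of reaching $|z|=3$ before the inner boundary of $\cA$. From any point with
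$|z|\le3$, the hitting distribution of $|z|=6$ is at most three times the uniform one. The strong Markov
property gives $h_\Omega(z)\le3Yh(z)$ for $z\in\Omega$ with $|z|<3$. Both functions vanish on the inner end, so
their normal derivatives obey the same inequality. The inner ends of different quads do not overlap, and the
total flux of $h$ is an absolute constant. Therefore
\begin{equation}
\label{eq:flux}
\sum_\Omega e^{-\ell(\Omega)}\le CY.
\end{equation}

\emph{Step 4: the intersection exponent.} Consider the successive passages of $\beta_i$ from the square
$\|z\|_\infty\le2$ to the circle $|z|=6$. Each is the last with conditional probability at least $c/\log K$, so
their expected number is at most $C\log K$. To each passage attach the ensuing piece of path, from $|z|=6$ until
it next hits $|z|=K$. Given the past at the start of the passage, the law of this piece is at most $3\nu$. The
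piece attached to the last passage is contained in $\omega_i$. Summing over passages shows that its law is at most
$C(\log K)\nu$. Since the $\beta_i$ are independent, (B) gives
\[
\EE Y^2\le C(\log K)^4K^{-\xi+o(1)}.
\]
Combine this with (\ref{eq:sectors}) and (\ref{eq:flux}), and let $\delta\to0$.
\end{proof}

\medskip
\begin{proof} (Lemma~\ref{lem:escape})
Put $r_j=r_0(2K)^j$, where $K$ and $r_0$ are large powers of two. For a crossing cluster of $r_j\cA$, consider the
probability that a walk leaves $\Lambda_{r_{j+1}}$ without hitting it. As a function of the starting point, this
is harmonic in $\Lambda_{2r_j-1}$. By Harnack's inequality~\cite{LL}, its values on $\Lambda_{r_j+1}$ are at most
$C_2$ times its value at $0$, where $C_2$ is absolute.

Let $U_j$ be the largest value at $0$ among the crossing clusters, with $U_j=0$ if there are none. The $U_j$ depend
on disjoint annuli and so are independent. Also $\EE_pU_j^4\le\Theta_p(r_j,K)$. By Lemma~\ref{lem:annulus} we can
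choose $K$, and then $r_0$ and $\kappa\in(0,1)$, such that
\[
C_2^4\,\EE_pU_j^4\le(2K)^{-\xi+\varepsilon}\qquad\text{whenever }r_j\le\kappa L(p).
\]
Now let $r\le L(p)$ be arbitrary. We may assume $\kappa r\ge r_0$. Let $m$ be the largest index with
$r_m\le\kappa r$. If $\cC\not\subset\Lambda_r$, then $\cC$ contains a crossing cluster of $r_j\cA$ for every $j<m$.
The strong Markov property at the exit times of the boxes $\Lambda_{r_j}$ then gives
$\Es_r(\cC)\le\prod_{j<m}C_2U_j$. The required expectation is therefore at most
$(r_m/r_0)^{-\xi+\varepsilon}\le C_\varepsilon r^{-\xi+\varepsilon}$.
\end{proof}

\subsection{The invasion sampler}
\label{app:invasion}

\begin{algorithm}[H]
\caption{Rejection sampling by invasion: scenario $\mathcal{S}2$}
\label{alg:invasion}
\begin{algorithmic}[1]
\REQUIRE the size $n\ge2$ and $\varepsilon\in(0,1)$;
\STATE $\Delta:=n^{-1+\varepsilon}$;
\REPEAT
\STATE $V:=\{0\}$; give the edges fresh independent $\text{Uniform}(0,1)$ labels,
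generated when first needed;
\WHILE{$|V|<n$}
\STATE select the edge of least label leaving $V$, and add its outer endpoint to $V$;
\ENDWHILE
\STATE $p_-:=$ the largest label selected; $p_+:=$ the least label of an edge leaving $V$;
\STATE $p\sim\text{Uniform}(p_-,p_-+\Delta)$;
\UNTIL{$p<p_+$}
\STATE output $p$ and the graph on $V$ formed by the edges with labels at most $p$.
\end{algorithmic}
\end{algorithm}

\begin{proof} (Theorem~\ref{thm:invasion})
The invasion reaches every vertex of $\cC_p$ before it selects a label greater than $p$. Hence $|\cC_p|=n$ exactly
when $p_-\le p<p_+$, and in that case $\cC_p$ has vertex set $V$. The proposal for $p$ has constant density
$1/\Delta$. It follows that the output has the law of $(p,\cC_p)$, with $p$ uniform and independent of the labels,
conditioned on $|\cC_p|=n$ and $p\le p_-+\Delta$. The total variation error is at most $q_n'/q_n$, and each trial
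succeeds with probability $(q_n-q_n')/\Delta$, where
\[
q_n'=\int_0^{1-\Delta}\Pr\big(|\cC_x|=|\cC_{x+\Delta}|=n\big)\,{\rm d}x.
\]

We show that $q_n'$ is negligible, taking $N=n$. The range $x>3/4$ is covered by Lemma~\ref{lem:typical}(i). Let
$x\le3/4$, and let $b$ be the number of edges leaving the vertex set of $\cC_x$. Given $\cC_x$, the probability that
none of them has a label below $x+\Delta$ is at most $e^{-\Delta b}$. This is negligible when
$b\ge n^{1-\varepsilon/2}$.

If $b<n^{1-\varepsilon/2}$, put $k=\lfloor n^{\varepsilon/5}\rfloor$. At most $b(2k+1)^2<n$ sites lie within distance
$k$ of an outer endpoint of these edges. So $\cC_x$ contains every site of some translate of $\Lambda_k$ centred in
$\Lambda_n$. Such a translate has no isolated site. Sites of the same parity are isolated independently, each with
probability at least $4^{-4}$. The probability of this case is thus at most $Cn^2e^{-ck^2}$, which is negligible. By
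Lemma~\ref{lem:qn}, $q_n'/q_n$ is negligible too.

With a priority queue and a search tree, one trial takes $O(n\log n)$ operations. The expected cost is therefore at most
$Cn^\varepsilon(\log n)/q_n$. The sizes $n\le N^{1+\eta}$ with $q_n<Q_NN^{-1-2\eta}$ have total $\PP^N$-probability at
most $N^{-\eta}$. By Lemma~\ref{lem:typical}, with $\PP^N$-probability tending to one,
\[
\frac1{q_n}\le\frac{N^{1+2\eta}}{Q_N}=N^{2\eta+o(1)}R^4\pi_4(R).
\]
On $\mathbb{L}^2$ it is known, without (CI), that $\pi_4(r)\le r^{-1+o(1)}$~\cite{Kesten87,BN} and
$\pi_1(r)\ge r^{-1/6+o(1)}$~\cite{DMT}. These give $R\le N^{6/11+o(1)}$ and $R^4\pi_4(R)\le N^{18/11+o(1)}$. Under (CI),
$R^4\pi_4(R)=R^{11/4+o(1)}=N^{132/91+o(1)}$. Since $N\le n$, it suffices to take $\eta$ small.
\end{proof}

\end{document}
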